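# SHARP ERROR BOUNDS FOR WAVELET FRAME APPROXIMATION FROM NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Shen and Yang estimated the $L_2$ error of an $\ell_1$-regularized weighted least squares model that approximates $f\in W_1^k$, $k\ge d$, from $n$ random samples with noise of finite variance. Their bound contains the noise level as an additive term. For B-spline generators, all $k>d/2$, and mesh sizes at least of order $(\log n/n)^{1/d}$, we determine up to constants the worst-case error of this model under its best parameters. For $k\ge d$ and finite variance the rate is exactly $n^{-(2k-d)/(4k)}$. For $k>d$ we find the error under every independent, identically distributed, symmetric noise. In that case the model attains the Gaussian minimax rate $n^{-k/(2k+d)}$ if and only if the noise lies in weak $L_{p^*}$, where $p^*=(4k^2-d^2)/(2k^2-d^2)$. For $k\ge d$, clipping the data before applying the model restores this rate under finite variance alone.

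**Key words.** wavelet frame, random sampling, heavy-tailed noise, least squares, error bounds

**AMS subject classifications.** 42C40, 65D10, 65D15, 62G08

## 1. Introduction

Sparsity in a wavelet frame is a standard prior for fitting scattered measurements. Let $\Xi=\{x_1,\dots,x_n\}$ be drawn independently and uniformly from a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, and let
$$y_i=f(x_i)+\epsilon_i,\qquad |f|_{W_1^k(\Omega)}\le M .$$
Dong, Shen and Yang [7] approximate $f$ by $f_n^*=\sum_\alpha u^*[\alpha]\varphi(\cdot/h-\alpha)$, where $u^*$ solves
$$\min_u\ \sum_{i=1}^n w_i\Big(\sum_\alpha u[\alpha]\varphi\big(\tfrac{x_i}{h}-\alpha\big)-y_i\Big)^2+\rho\,\|\mathrm{diag}(\lambda)\mathcal Wu\|_{\ell_1}.\tag{1.1}$$
Here $\mathcal W$ is a discrete framelet transform. For $k\ge d$ and independent centered noise of variance at most $\sigma^2$, their Theorem 3.4 bounds $\|f_n^*-f\|_{L_2(\Omega)}$ with probability about $1-1/\mu$. The bound contains the term $\mu^{1/2}\sigma$, so it does not tend to zero. Their Theorem 3.5 obtains convergence for $k>d$ by first averaging the data in cells, with a bound that is never of smaller order than $n^{-1/(d+2)}$.

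This leaves two questions:

1. What is the true error of (1.1), and which features of the noise determine it?
2. When does (1.1) attain the rate $n^{-k/(2k+d)}$, which is optimal under Gaussian noise?

We take $\varphi$ to be a tensor product B-spline, give zero weight to cells cut by $\partial\Omega$, and allow every mesh size between $C(\log n/n)^{1/d}$ and a small constant. Section 2.1 gives the details.

### 1.1. The error of the model

Let $k>d/2$ and put
$$r=\frac{2k-d}{k-d}\ \text{ if }k>d,\qquad r=\infty\ \text{ if }k\le d .$$
Suppose first that the noise is independent, identically distributed (i.i.d.) and symmetric. Let $T$ be an upper $1/(n\mu)$-quantile of $|\epsilon_1|$, and set
$$A_q=n^{-1}(n\mu)^{1/q}\,\|\min\{|\epsilon_1|,T\}\|_{L_q}.$$
Thus $nA_q$ measures the $\ell_q$ norm of the noise vector, and it is finite without any moment assumption. For fixed $\mu$, Theorem 3.1 bounds the error of (1.1), with suitable parameters and with probability $1-3/\mu-1/n$, by a constant times
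$$M\Big(\frac{\log n}{n}\Big)^{\frac kd-\frac12}+A_2+M^{\frac d{2k+d}}A_2^{\frac{2k}{2k+d}}+M^{\frac d{2k}}A_r^{1-\frac d{2k}}.\tag{1.2}$$
Theorem 3.2 gives a matching lower bound, with probability bounded away from zero, for all $h$ and $\rho$. If $k>d$, it holds for each individual noise law, and even when $\rho$ is chosen from the data. If $d/2<k\le d$, it holds for the worse of the given noise and zero noise.

The upper bound also covers asymmetric and nonidentical noise. Under the hypotheses of [7, Theorem 3.4], the optimal worst-case error has order
$$M\Big(\frac{\log n}{n}\Big)^{\frac kd-\frac12}+M^{\frac d{2k}}\Big(\frac{\mu\sigma^2}{n}\Big)^{\frac{2k-d}{4k}}+\Big(\frac{\mu\sigma^2}{n}\Big)^{\frac12},\tag{1.3}$$
with constants independent of $n,\sigma,M,\mu$ (Corollary 3.3). So (1.1) converges without prefiltering, and for $k>d$ it converges faster than the bound of [7, Theorem 3.5]. On the other hand, $n^{-(2k-d)/(4k)}$ is just the best rate of linear methods on total variation classes under Gaussian noise [8, 15].

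For $k\ge d$ and $p>1$ bounded moments, the exact worst-case rate is
$$n^{-\min\{(1-\frac1p)(1-\frac d{2k}),\ \frac k{2k+d}\}}.\tag{1.4}$$
The two exponents agree at
$$p^*=\frac{4k^2-d^2}{2k^2-d^2}.$$
For $k>d$ and a fixed i.i.d. symmetric noise, the Gaussian rate is attained exactly when $\sup_x x^{p^*}\mathcal P(|\epsilon_1|>x)<\infty$ (Corollary 3.4).

### 1.2. Earlier work

Under sub-Gaussian noise, the rate $n^{-k/(2k+d)}$ is known for total variation penalties in one dimension [13] and, up to logarithms, on lattices [15]. DeVore et al. [6] found the minimax dependence on the Gaussian noise level for Besov classes.

The closest results for heavy tails concern least squares constrained to a bounded class, under general sampling distributions. For a ball of $W_1^k$, $k>d$, the theorem of Han and Wellner [9] gives the rate $n^{-k/(2k+d)}+n^{-(1-1/p)/2}$. It therefore needs about $1+2k/d$ moments for the Gaussian rate. The criterion of Kuchibhotla and Patra [10, Theorem 4.1], with entropy exponent $d/k$ and envelope exponent $(2k-2d)/(2k-d)$, needs $(4k^2-2kd+d^2)/(2k^2-2kd+d^2)$ moments.

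Both numbers exceed $p^*$ for every $k>d$. For $(k,d)=(2,1)$ they are $5$ and $13/5$, while $p^*=15/7$. The role of the largest error is already recognized in [9, 10], and the first exponent in (1.4) occurs as one of three terms in the upper bound [10, Theorem 3.1]. Our contributions are the $\ell_r$ term in (1.2), the resulting threshold $p^*$, and the matching lower bounds.

Our main tool is a partition of $\Omega$ adapted to the noise. It borrows from the adaptive partitions of Birman and Solomjak [3] and the analysis of $BV$ in [5]. The comparison of the framelet penalty with a Sobolev seminorm follows [18].

Section 4 shows that, for $k\ge d$, clipping removes the loss in (1.3). Robust prefiltering was used for wavelet thresholding in [2, 4]. The Gaussian rate under finite variance is also attained by the general packing-tree estimator of Li and Neykov [12]. The point of section 4 is that a simple filter followed by the same model (1.1) suffices.

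### 1.3. Organization of the paper

Section 2 defines the model and estimates its approximation and statistical errors. Section 3 proves the upper and lower bounds. Section 4 treats the clipped data.

## 2. Analysis of the Model

### 2.1. Notation and preliminaries

Let $\Omega$ be a bounded connected Lipschitz domain with $|\Omega|=1$. Let $m>k>d/2$ be integers and let $M>0$. We write $\|\cdot\|$ for the $L_2(\Omega)$ norm, $|g|_{k,Q}=|g|_{W_1^k(Q)}$, and $|g|_k=|g|_{k,\Omega}$. If $k\ge d$, functions in $W_1^k$ are taken to be continuous. Probability and expectation are denoted by $\mathcal P$ and $\mathcal E$.

Let $\varphi$ be the tensor product B-spline of order $m$ with integer knots. Let $\mathcal W_i$, $i\in\{0,\dots,m\}^d$, be the associated tensor product framelet filters [7, section 2.1]. Up to signs and a common shift, the univariate filters have symbols
$$2^{-m}\tbinom mj^{1/2}(1-z)^j(1+z)^{m-j},\qquad 0\le j\le m.$$
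Fix an open cube $R\supset\overline\Omega$. For $u$ indexed by $I=\{\alpha\in\mathbb Z^d:h\alpha\in R\}$, define
$$g_u=\sum_{\alpha\in I}u[\alpha]\varphi(\cdot/h-\alpha)\ \text{ on }\Omega,\qquad J(u)=\sum_{|i|\ge k}\lambda_i\|\mathcal W_iu\|_{\ell_1},\qquad \lambda_i\asymp h^{d-k}.$$
The $\ell_1$ norm runs over the positions at which the filter uses only entries in $I$. The functions $g_u$ form the space $S^h$.

A *cell* is a half-open cube of the grid $h\mathbb Z^d$. Let $\mathcal Q_h$ be the set of cells contained in $\overline\Omega$, with union $\Omega_h$. On each such cell, $g_u$ belongs to the space $\Pi$ of polynomials of degree less than $m$ in each variable. Put
$$w_i=h^d/\#(\Xi\cap V)\ \text{ if }x_i\in V\in\mathcal Q_h,\qquad w_i=0\ \text{ otherwise}.$$
These are the weights of [7, (3.5)], except that boundary cells are discarded, as in [7, (3.12)]. Let $\langle y,z\rangle_w=\sum_i w_iy_iz_i$, with functions evaluated on $\Xi$. Model (1.1) becomes
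$$\min_u\ \|g_u-y\|_w^2+\rho J(u).\tag{2.1}$$
The objective is convex, piecewise quadratic and nonnegative, so minimizers exist. All results hold for every minimizer $u^*$, with $f_n^*=g_{u^*}$.

Unless stated otherwise, the constants $c,C$ depend only on $\Omega,R,k,m$ and the bounds on $\lambda_ih^{k-d}$. We fix $h_0<1$ so small that for $h\le h_0$:

- $|\Omega_h|\ge1/2$;
- every cell meeting $\Omega$ is within distance $Ch$ of a cell of $\mathcal Q_h$, which follows from the cone property;
- $I$ contains all indices within $4m$ steps of $h^{-1}\Omega$.

Throughout, $\eta=h^{k-d/2}$.

Let $P_Q$ be the $L_2(Q)$ projection onto polynomials of total degree less than $k$. For a cube $Q$ of side $\ell$, the Sobolev and Poincaré inequalities [1] give
$$\|g-P_Qg\|_{L_2(Q)}\le C\ell^{k-d/2}|g|_{k,Q},\qquad \|g-P_Qg\|_{L_\infty(Q)}\le C\ell^{k-d}|g|_{k,Q}\quad\text{(the latter if }k\ge d).\tag{2.2}$$
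Stein's extension operator [16, Chapter VI] is bounded on both $L_2$ and $W_1^k$. Applying it to $g-P_\Omega g$ and adding back $P_\Omega g$ gives a linear extension $g\mapsto\bar g$ with
$$|\bar g|_{k,\mathbb R^d}\le C|g|_k,\qquad \|\bar g\|_{L_2(B)}\le C_B\|g\|\quad\text{for bounded }B.\tag{2.3}$$

Call $\Xi$ *balanced* if, for all $V\in\mathcal Q_h$ and $\pi\in\Pi$,
$$\frac12\int_V\pi^2\le\frac1n\sum_{x_i\in V}\pi(x_i)^2\le\frac32\int_V\pi^2.$$
In that case the nonzero weights lie in $[\frac2{3n},\frac2n]$, and there are at least $n/4$ of them.

**Lemma 2.1.** *The sample $\Xi$ is balanced with probability at least $1-Ch^{-d}e^{-cnh^d}$.*

*Proof.* The product of two elements of an $L_2(V)$-orthonormal basis of $\Pi$ is bounded by $Ch^{-d}$ and has second moment at most $Ch^{-d}$. Apply Bernstein's inequality to each entry of the empirical Gram matrix, and take a union bound over the cells. ∎

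Put $h_n=(C_0\log n/n)^{1/d}$. We choose $C_0$ so large that this failure probability, and a similar one in section 4, is at most $1/(2n)$ for $h\ge h_n$. We assume $n\ge2$ and $h_n\le h_0$, and call $h\in[h_n,h_0]$ *admissible*. For large $n$ this includes all the mesh sizes used in [7].

**Lemma 2.2.** *Let $S=\sum_i U_i$ be a finite sum of independent, centered, bounded random vectors in a finite-dimensional space with seminorm $|\cdot|$. For each $\omega\ge2$ there is $C_\omega$ such that, for all $x>0$,*
$$\mathcal P(|S|>x)\le C_\omega\big(\mathcal E|S|^2/x^2\big)^{\omega/2}+C_\omega\sum_i\mathcal P(C_\omega|U_i|>x).$$

*Proof.* Let $S^*$ be the largest seminorm of a partial sum. The Hoffmann-Jørgensen inequality [11, Proposition 6.7] states that
$$\mathcal P(S^*>3t+x)\le\mathcal P(S^*>t)^2+\mathcal P(\max_i|U_i|>x).$$
Start at $t=x$ with Doob's bound $\mathcal P(S^*>x)\le\mathcal E|S|^2/x^2$. Iterate $j$ times, where $2^{j+1}\ge\omega$, and rescale $x$. ∎

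### 2.2. Error analysis

#### 2.2.1. The approximation error

**Proposition 2.3.** *Let $h\le h_0$.*

(i) *For all $u$, $|g_u|_k\le CJ(u)$.*

(ii) *If $\Xi$ is balanced, then $\|g_u\|_w\le\sqrt3\,\|g_u\|$ and $\|g_u\|\le C(\|g_u\|_w+\eta J(u))$.*

(iii) *If $|f|_k\le M$, there is $\tilde u$, independent of $\Xi$, with $J(\tilde u)\le CM$ and $\|f-g_{\tilde u}\|\le C\eta M$. If $k\ge d$, then also $\|f-g_{\tilde u}\|_w\le C\eta M$.*

*Proof.* (i) For $|\nu|=k$, the derivative $D^\nu g_u$ is a B-spline series with coefficients $h^{-k}\nabla^\nu u$, where $\nabla^\nu$ is the mixed difference. The identity
$$2^{m-j}(1-z)^j=\sum_{l=j}^m\binom{m-j}{l-j}(1-z)^l(1+z)^{m-l}$$
shows that, up to a shift, $\nabla^\nu$ is a fixed linear combination of the $\mathcal W_i$ with $i\ge\nu$. Hence $\|D^\nu g_u\|_{L_1(\Omega)}\le CJ(u)$.

(ii) Write $g=g_u$. Since $\Xi$ is balanced,
$$\tfrac13\|g\|^2_{L_2(\Omega_h)}\le\|g\|_w^2\le3\|g\|^2_{L_2(\Omega_h)}.$$
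For each cell $V$ meeting $\Omega$, choose a cube $U$ of side $Ch$ containing $V$ and a cell $V'\in\mathcal Q_h$. By (2.2) and the equivalence of norms on polynomials,
$$\|\bar g\|_{L_2(U)}\le C\big(\|g\|_{L_2(V')}+\eta|\bar g|_{k,U}\big).$$
The cubes $U$ have bounded overlap. Square, sum, and use (2.3) and (i).

(iii) B-splines have a bounded, compactly supported dual function $\psi$, satisfying $\int\psi\,\varphi(\cdot-\alpha)=\delta_{\alpha,0}$. Set $\tilde u[\alpha]=\int\bar f(h(\alpha+z))\psi(z)\,dz$. This local scheme reproduces polynomials of degree less than $k$, and $\mathcal W_i$ annihilates their coefficient sequences when $|i|\ge k$.

Subtract $P_U\bar f$ on a cube $U$ of side $Ch$ around $h\alpha$, or around a cell $V$. Then (2.2) gives
$$|\mathcal W_i\tilde u[\alpha]|\le Ch^{k-d}|\bar f|_{k,U},\qquad \|f-g_{\tilde u}\|_{L_2(V\cap\Omega)}\le C\eta|\bar f|_{k,U}.$$
If $k\ge d$, it also gives $\|f-g_{\tilde u}\|_{L_\infty(V\cap\Omega)}\le Ch^{k-d}|\bar f|_{k,U}$. The claims follow by bounded overlap, since each cell has total weight at most $h^d$. ∎

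#### 2.2.2. The statistical error

In this subsection $\Xi$ is fixed and balanced. Let $\zeta_i$ be independent, centered, bounded random variables with
$$n^{1/q-1}\|\zeta_i\|_{L_q}\le B_q\quad(q=2,r),$$
and put $a_i=w_i\zeta_i$. Sums over $i$ include only the points of positive weight.

The *top cubes* are the cubes meeting $\overline\Omega$ in the grid $2^jh\mathbb Z^d$ with $2^jh\in(\frac12,1]$. Let $\mathcal D$ consist of the top cubes and their dyadic subcubes of side at least $h$. It contains at most $C\ell^{-d}$ cubes of side $\ell$. For $Q\in\mathcal D$ of side $\ell$,
$$\sum_{x_i\in Q}\mathcal Ea_i^2\le2B_2^2\ell^d.\tag{2.4}$$
Put $\|H\|_Q=\ell^{-d/2}\|H\|_{L_2(Q)}+\ell^{k-d}|H|_{k,Q}$, and define two local norms of the noise:
$$X_Q=\sup\Big\{\sum_{x_i\in Q}a_iH(x_i):\ H=\bar g+\pi,\ g\in S^h,\ \pi\in\Pi,\ \|H\|_Q\le1\Big\},$$
$$Y_Q=\sup\Big\{\sum_{x_i\in Q}a_i\pi(x_i):\ \pi\in\Pi,\ \ell^{-d/2}\|\pi\|_{L_2(Q)}\le1\Big\}.$$
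Equivalence of norms on $\Pi$ and (2.4) give $Y_Q\le CX_Q$ and $\mathcal EY_Q^2\le CB_2^2\ell^d$. We fix $\omega=3+4d/(2k-d)$.

**Lemma 2.4.** *If $k\ge d$, then for all $x>0$,*
$$\mathcal P(X_Q>x)\le C\big(B_2\ell^{d/2}/x\big)^\omega+C\sum_{x_i\in Q}\mathcal P(C|a_i|>x).$$
*If $d/2<k\le d$ and $x\ge C_1B_\infty(\ell/h)^{d-k}$, with $C_1$ large enough, this bound holds without the sum.*

*Proof.* Let $k\ge d$ and $\|H\|_Q\le1$. Rescale $Q$ to the unit cube, and extend $H$ to a compactly supported function of $W_1^d$ norm at most $C$. With the coordinatewise order,
$$H(x)=\int_{z\le x}\partial_1\cdots\partial_dH(z)\,dz .$$
Therefore $|H|\le C$ and $X_Q\le C\sup_z|\sum_{x_i\in Q,\,x_i\ge z}a_i|$.

Orthants form a Vapnik–Chervonenkis class, so their $L_2$ covering numbers are polynomial, uniformly over probability measures. Symmetrize, and apply Dudley's entropy bound with the measure proportional to $\sum a_i^2\delta_{x_i}$ [17, sections 2.2, 2.3, 2.6]. This gives
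$$\mathcal EX_Q^2\le C\sum_{x_i\in Q}\mathcal Ea_i^2\le CB_2^2\ell^d .$$
The $i$th summand of $X_Q$ has seminorm at most $C|a_i|$, so Lemma 2.2 proves the first claim. It also proves the second claim for $k=d$, because $|a_i|\le2B_\infty$.

Now let $k<d$ and $\ell=2^Lh$. Let $\mathcal D_j$ be the set of subcubes of $Q$ of side $2^{-j}\ell$. Write $H$ as the sum of $P_QH$, the differences between projections on consecutive generations, and the remainders $H-P_VH$ on cells. Each remainder belongs to $\Pi$ when $V\in\mathcal Q_h$. By (2.2) and the additivity of $|H|_{k,\cdot}$,
$$X_Q\le C\sum_{j=0}^L2^{j(d-k)}\max_{Q'\in\mathcal D_j}Y_{Q'}.$$
Put $\gamma=(2k-d)/4$ and $z_j=cx\,(2^{-j(d-k+\gamma)}+2^{-L(d-k)})$. For small $c$, the inequalities $Y_{Q'}\le z_j$, for all $j$ and $Q'\in\mathcal D_j$, imply $X_Q\le x$.

Since $z_j\ge cC_1B_\infty$, the sum in Lemma 2.2 vanishes for $Y_{Q'}$ when $C_1$ is large. Hence
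$$\mathcal P(Y_{Q'}>z_j)\le C\big(B_2\ell^{d/2}/x\big)^\omega2^{-j\gamma\omega}.$$
There are $2^{jd}$ cubes in $\mathcal D_j$ and $\gamma\omega>d$, so a union bound completes the proof. ∎

For $a,b\ge0$ and $s>0$, define
$$D(a,b;s)=a+a\,(a/s)^{\frac d{2k-d}}+b\,(b/s)^{\frac d{2k-2d}},$$
where the last term is omitted if $k\le d$. For $k>d$, the square of that term is $b^rs^{2-r}$.

**Proposition 2.5.** *Let $s>0$. If $k\le d$, assume that $s\ge CB_\infty h^{k-d}$ with $C$ large enough. Then there is a random variable $Z\ge0$ such that*
$$\langle\zeta,g_u\rangle_w\le Z\|g_u\|+sJ(u)\quad\text{for all }u,\qquad (\mathcal EZ^2)^{1/2}\le C\,D(B_2,B_r;s).$$

*Proof.* It suffices to prove the first inequality with $Cs$ in place of $s$. Write $\ell_Q$ for the side of $Q$, and call $Q$ *active* if $X_Q>s\ell_Q^{d-k}$. Starting from the top cubes, repeatedly subdivide every active cube of side greater than $h$. This produces a partition $\mathcal T$.

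Let $G=\bar g_u$. If $Q\in\mathcal T$ is not active, split $G=P_QG+(G-P_QG)$ and use (2.2) to obtain
$$\sum_{x_i\in Q}a_iG(x_i)\le Y_Q\ell_Q^{-d/2}\|G\|_{L_2(Q)}+Cs|G|_{k,Q}.$$
The same bound holds if $Q$ is a cell, because then either $G|_Q\in\Pi$ or the sum is empty.

Sum over $\mathcal T$, and apply the Cauchy–Schwarz inequality, (2.3) and Proposition 2.3(i). This proves the first inequality with
$$Z^2=C\sum_{Q\in\mathcal T}\ell_Q^{-d}Y_Q^2 .$$
A cube of $\mathcal T$ that is neither a top cube nor active has an active parent $\hat Q$. For such a cube, $Y_Q\le Cs\ell_Q^{d-k}\le CX_{\hat Q}$. Consequently
$$\mathcal EZ^2\le CB_2^2+C\sum_{Q\in\mathcal D}\ell_Q^{-d}\,\mathcal E\big[X_Q^2;\ X_Q>s\ell_Q^{d-k}\big].\tag{2.5}$$

Define $\ell_*$ by $B_2\ell_*^{k-d/2}=s$. Integrating the tail bound of Lemma 2.4 gives, for $\ell=\ell_Q$,
$$\mathcal E\big[X_Q^2;X_Q>s\ell^{d-k}\big]\le CB_2^2\ell^d\min\{1,\ell/\ell_*\}^{(\omega-2)(k-d/2)}+C\sum_{x_i\in Q}\mathcal E\big[a_i^2;\ C|a_i|\ell^{k-d}>s\big].$$
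The last sum is absent if $k\le d$.

Since $(\omega-2)(k-d/2)>d$, the first term contributes to (2.5) a geometric series bounded by
$$CB_2^2\ell_*^{-d}=CB_2^2(B_2/s)^{2d/(2k-d)}.$$
If $k>d$, each $x_i$ lies in one cube of each size, and the sum over dyadic $\ell$ satisfies
$$a_i^2\sum_{\ell:\ C|a_i|\ell^{k-d}>s}\ell^{-d}\le Ca_i^2(|a_i|/s)^{d/(k-d)}=C|a_i|^rs^{2-r}.$$
Finally, $\sum_i\mathcal E|a_i|^r\le(2B_r)^r$, which completes the estimate. ∎

## 3. Approximation from Random Samples

Define
$$\Lambda(a,b)=\max\Big\{a,\ M^{\frac d{2k+d}}a^{\frac{2k}{2k+d}},\ M^{\frac d{2k}}b^{1-\frac d{2k}}\Big\}.$$

### 3.1. The upper bound

Assume that the $\epsilon_i$ are independent given $\Xi$. Let $\mu\ge1$ and $T\ge0$, and let $\zeta_i$ be $\epsilon_i$ clipped to $[-T,T]$. Suppose that the deterministic numbers $\beta$ and $A_r\le A_2$ satisfy, conditionally on $\Xi$ and for all $i$,
$$\mathcal P(|\epsilon_i|>T)\le\frac1{n\mu},\qquad|\mathcal E\zeta_i|\le\beta,\qquad\frac{(n\mu)^{1/q}}n\|\zeta_i\|_{L_q}\le A_q\quad(q=2,r).\tag{3.1}$$

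**Theorem 3.1.** *Let $k>d/2$ and $|f|_k\le M$. Let $h$ be admissible and assume (3.1). There are constants $C_2,K,C$, which depend also on $\mu$ if $k<d$, for which the following bounds hold with probability at least $1-3/\mu-1/n$.*

(i) *Put $D=D(A_2,A_r;\rho)$. Suppose that $\rho\ge C_2\eta(\eta M+\beta+D)$ and, if $k\le d$, that $\rho\ge C_2A_\infty h^{k-d}$. Then*
$$\|f_n^*-f\|\le C\big(h^{k-d/2}M+\sqrt{\rho M}+\beta+D\big).$$

(ii) *Let $\delta\ge Mh_n^{k-d/2}+\beta+\Lambda(A_2,A_r)$ and $t=(\delta/M)^{2/(2k-d)}$. Choose $\rho=K\delta^2/M$ and $h=\min\{t,h_0\}$. Then*
$$\|f_n^*-f\|\le C\delta .$$
*If $k\ge d$, any admissible $h\le t$ may be used.*

*Both bounds persist if an arbitrary vector of $\|\cdot\|_w$-norm at most $\beta$ is added to the data.*

*Proof.* (i) Outside an event of probability $1/n+1/\mu$, the sample is balanced and $\epsilon_i=\zeta_i$ for all $i$. Take $\tilde u$ from Proposition 2.3.

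If $k\ge d$, then $\|f-g_{\tilde u}\|_w\le C\eta M$. If $k<d$, we use $w_i\le2/n$ and Markov's inequality to get the same bound with $C\sqrt\mu$ in place of $C$, outside a further event of probability $1/\mu$. Since $\sum w_i\le1$, we can write
$$y=g_{\tilde u}+e+(\zeta-\mathcal E\zeta),\qquad\|e\|_w\le C(\eta M+\beta),$$
where $e$ includes any added vector.

Apply Proposition 2.5 to $\zeta-\mathcal E\zeta$, with $s=\rho/8$ and $B_q=2\mu^{-1/q}A_q$. Then $\mu\,\mathcal EZ^2\le CD^2$, so $Z\le CD$ outside an event of probability $1/\mu$.

Put $v=u^*-\tilde u$ and $\Gamma=\eta M+\beta+D$. By minimality of $u^*$ and the triangle inequality for $J$,
$$\|g_v\|_w^2+\rho J(v)\le2\langle y-g_{\tilde u},g_v\rangle_w+2\rho J(\tilde u).$$
By Propositions 2.5 and 2.3(ii), the right side is at most
$$C\Gamma\|g_v\|_w+(CD\eta+\rho/4)J(v)+C\rho M .$$
For large $C_2$ the coefficient of $J(v)$ is at most $\rho/2$. Hence $\|g_v\|_w^2+\rho J(v)\le C(\Gamma^2+\rho M)$. Using Proposition 2.3(ii) again,
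$$\|g_v\|\le C\big(\Gamma+\sqrt{\rho M}+\eta\Gamma^2/\rho+\eta M\big)\le C\big(\Gamma+\sqrt{\rho M}\big).$$
Adding $\|f-g_{\tilde u}\|\le C\eta M$ proves (i).

(ii) We have $A_2\le\delta$, $M^dA_2^{2k}\le\delta^{2k+d}$ and $M^dA_r^{2k-d}\le\delta^{2k}$. These give $D\le3\delta$ whenever $K\ge1$. Also $\eta M\le\delta$, so the first condition in (i) holds for large $K$.

For $k\le d$ we have $A_\infty\le Mt^k$. Thus $A_\infty h^{k-d}\le\delta^2/M$ if $h=t$ or $k=d$. In the remaining case $h=h_0<t$, and $A_\infty\le A_2\le\delta\le C\delta^2/M$. So the second condition also holds for large $K$, and (i) applies. ∎

### 3.2. The lower bound

Let the $\epsilon_i$ be i.i.d., symmetric and independent of $\Xi$. Choose $T\ge0$ with
$$\mathcal P(|\epsilon_1|>T)\le\frac1{n\mu}\le\mathcal P(|\epsilon_1|\ge T),$$
and define $A_q$ by equality in (3.1). Then $\beta=0$ is allowed, and $T/n\le A_r\le A_2$. Put
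$$\underline A_q=\max\{\mu^{-1/q}A_q,\ T/n\},\qquad\underline\delta=Mh_n^{k-d/2}+\Lambda(\underline A_2,\underline A_r).$$
Since $\mu^{-1/2}A_q\le\underline A_q\le A_q$, the number $\underline\delta$ is equivalent to (1.2) for fixed $\mu$.

**Theorem 3.2.** *Let $h$ be admissible.*

(i) *Let $k>d/2$. For every $\rho>0$ there is $f$ with $|f|_k\le M$ such that*
$$\mathcal P\big(\|f_n^*-f\|\ge c\,\underline\delta\big)\ge c/\mu,$$
*either under the given noise or under zero noise. The constant $c$ does not depend on $\mu$.*

(ii) *Let $k>d$. There is $f$ with $|f|_k\le M$ such that, under the given noise,*
$$\mathcal P\Big(\inf_{\rho>0}\|f_n^*-f\|\ge c_\mu\,\underline\delta\Big)\ge c_\mu .$$

*The constants do not depend on $n$, $h$, $M$ or the noise law.*

*Proof.* Our choice of $f$ will not depend on $\Xi$, so we may condition on a balanced sample. Put
$$a_i=w_i\epsilon_i,\qquad\delta_0=\Lambda(\underline A_2,\underline A_r),\qquad\delta'=\Lambda(\|a\|_2,\|a\|_r),$$
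where $\|a\|_q$ is the $\ell_q$ norm. In both cases the second argument of $\Lambda$ is at most the first. Hence $\Lambda\ge M$ exactly when the first argument is at least $M$, and $\Lambda$ then equals that argument. Optimality of $u^*$ and subadditivity of $J$ give
$$2\langle y-f_n^*,g_v\rangle_w\le\rho J(v)\quad\text{for all }v.\tag{3.2}$$

*Step 1: the size of the noise.* We claim that, for each $q\in\{2,r\}$,
$$\mathcal P(\|a\|_q\ge c\underline A_q)\ge c/\mu.\tag{3.3}$$
At least $n/4$ weights are at least $2/(3n)$. With probability at least $c/\mu$, one of these observations has $|\epsilon_i|\ge T$. This proves (3.3) when $\underline A_q=T/n$.

Otherwise $q<\infty$ and $n\,\mathcal E|\zeta_1|^q>T^q$. The sum $W$ of $|\zeta_i|^q$ over these observations then satisfies $\operatorname{Var}W\le T^q\mathcal EW\le4(\mathcal EW)^2$. The Paley–Zygmund inequality gives $\mathcal P(W\ge\mathcal EW/2)\ge1/20$, proving (3.3).

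Each term of $\Lambda$ involves only one argument. Therefore $\delta'\ge c_1\delta_0$ with probability at least $c/\mu$.

*Step 2: the choice of $f$.* If $\delta_0\ge M$, take $f=0$. Applying (3.2) to constant sequences gives $\langle f_n^*,1\rangle_w=\sum a_i$ for every $\rho$. Given the magnitudes $|a_i|$, we have $|\sum a_i|\ge\|a\|_2/2$ with probability at least $3/16$, again by Paley–Zygmund. Together with (3.3) and Proposition 2.3(ii), this proves both claims. So assume $\delta_0<M$.

Fix $\chi\in C_c^\infty((0,1)^d)$, orthogonal to $\Pi$, with $|\chi|_{k,\mathbb R^d}=1$. For a cube $Q\subset\overline\Omega$ with side $t$ and lower corner $z$, put
$$f_Q=Mt^{k-d}\chi((\cdot-z)/t).$$
Then $|f_Q|_k=M$ and $\|f_Q\|=c_\chi Mt^{k-d/2}$.

Let $\theta\le\min\{c_1,h_0^{k-d/2}\}$ be a small constant, to be fixed last. Suppose that $M\eta>\theta\delta_0$, and take $f=f_Q$ with $Q\in\mathcal Q_h$. This function is orthogonal to $S^h$, so the error is always at least $c_\chi M\eta\ge c\theta\underline\delta$, and both claims hold.

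We may thus assume $M\eta\le\theta\delta_0$, so that $\underline\delta\le2\delta_0$. Take $f=f_Q$ with $Mt^{k-d/2}=\theta\delta_0$. Then $h\le t\le h_0$, and
$$\|f\|=c_\chi\theta\delta_0,\qquad\|f\|_w\le C\theta\delta_0.\tag{3.4}$$

*Step 3: small $\rho$ lets the noise through.* Fix $\chi_0\in C_c^\infty$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-m-1,m+1]^d$. For $\ell\ge h$ and $z\in\mathbb R^d$, the coefficients $\chi_0((h\alpha-z)/\ell)$ define a spline $b_{z,\ell}$. It equals $1$ on $\Omega\cap(z+[-\ell,\ell]^d)$ and satisfies $\|b_{z,\ell}\|_w^2\le C\ell^d$. Its penalty is at most $C\ell^{d-k}$.

Condition on magnitudes $|a_i|$ for which $\delta'\ge c_1\delta_0$; in particular $\delta'\ge M\eta$. The signs are independent and uniform. We construct
$$g_v=\sum_ia_i\ell_i^{-d}b_i,\qquad b_i(x_i)=1,\qquad\|b_i\|_w^2\le C\ell_i^d,$$
with $\ell_i$ and $b_i$ independent of the signs, such that
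$$\sum_ia_i^2\ell_i^{-d}=\delta'^2,\qquad\mathcal EJ(v)\le CM.\tag{3.5}$$
There are three cases, according to which term of $\Lambda$ equals $\delta'$.

(a) If $\delta'=\|a\|_2$, take $\ell_i=1$ and $b_i=1$. Then $J(v)=0$.

(b) Suppose that $\delta'=M\ell^k$, where $\|a\|_2=M\ell^{k+d/2}$ and $\ell<1$. Then $\ell\ge h$. Take $\ell_i=\ell$ and $b_i=b_{z,\ell}$, where $z$ is the center of the cube $U$ of the grid $\ell\mathbb Z^d$ containing $x_i$. At most $C\ell^{-d}$ such cubes occur, so
$$\mathcal EJ(v)\le C\ell^{-k}\sum_U\Big(\sum_{x_i\in U}a_i^2\Big)^{1/2}\le C\ell^{-k-d/2}\|a\|_2=CM .$$

(c) Suppose that $\delta'=M\ell^{k-d/2}$, where $\|a\|_r=M\ell^k$. Again $\ell\ge h$. If $k>d$, then for $a_i\ne0$ take
$$\ell_i=\ell\,(\|a\|_r/|a_i|)^{1/(k-d)}\ge\ell,\qquad b_i=b_{x_i,\ell_i}.$$
Since $r=2+\frac d{k-d}=1+\frac k{k-d}$, we obtain
$$\sum_ia_i^2\ell_i^{-d}=\ell^{-d}\|a\|_r^2=\delta'^2,\qquad J(v)\le C\sum_i|a_i|\ell_i^{-k}=C\ell^{-k}\|a\|_r=CM .$$
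If $k\le d$, keep only one index with maximal $|a_i|$, both in $g_v$ and in (3.5). For it take $\ell_i=\ell$ and $b_i=b_{x_i,\ell}$. The same two bounds hold.

In every case $\mathcal E\|g_v\|_w^2\le C\delta'^2$, and $W=\langle\epsilon,g_v\rangle_w-\delta'^2$ is a centered polynomial of degree at most two in the signs. Bonami's lemma [14, Chapter 9] gives $\mathcal EW^4\le81(\mathcal EW^2)^2$. By Hölder's inequality, $\mathcal E|W|\ge\|W\|_{L_2}/9$, and hence $\mathcal P(W\ge0)\ge1/324$.

Combining this with Markov's inequality and Step 1, we obtain an event $\mathcal A$ of probability at least $c/\mu$ on which
$$\delta'\ge c_1\delta_0,\qquad\langle\epsilon,g_v\rangle_w\ge\delta'^2,\qquad\|g_v\|_w\le C\delta',\qquad J(v)\le CM .$$
On $\mathcal A$, (3.2) gives $\|f_n^*-f\|_w\ge c\delta'$ for all $\rho\le c_2\delta'^2/M$, and for all $\rho$ in case (a). For small $\theta$, (3.4) and Proposition 2.3(ii) then yield $\|f_n^*-f\|\ge c\delta_0$.

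*Step 4: large $\rho$ removes the signal.* Suppose that $\delta''\ge c_1\delta_0$ and $\rho\ge c_2\delta''^2/M$, and that the noise satisfies
$$\langle\epsilon,g_u\rangle_w\le C_3\delta''\|g_u\|+\tfrac\rho4J(u)\quad\text{for all }u.\tag{3.6}$$
We show that $\|f_n^*-f\|>\|f\|/2$ if $\theta$ is small in terms of $C_3$.

Assume the contrary. Then $\|f_n^*\|\le2\|f\|$ and $\int_\Omega ff_n^*\ge\|f\|^2/2$. Comparing $u^*$ with $0$ in (2.1) gives
$$\rho J(u^*)\le2\langle y,f_n^*\rangle_w\le C\delta''\|f\|+\tfrac\rho2J(u^*),$$
so $J(u^*)\le C\theta M$. Since $f$ is supported in $Q$ and orthogonal to $\Pi$, (2.2) gives
$$\tfrac12\|f\|^2\le\int_Qf\,(f_n^*-P_Qf_n^*)\le C\|f\|\,t^{k-d/2}J(u^*)\le C\theta\|f\|^2 .$$
This is impossible for small $\theta$.

Claim (i) follows. If $\rho\le c_2(c_1\delta_0)^2/M$, use Step 3 with the given noise. Otherwise use Step 4 with zero noise and $\delta''=c_1\delta_0$.

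*Step 5: proof of (ii).* Constants may now depend on $\mu$. Apply Proposition 2.5 to the clipped noise $\zeta$, with $s=c_2(c_1\delta_0)^2/(8M)$. It gives $\mathcal EZ^2\le C\delta_0^2$. The number of indices with $|\epsilon_i|>T$ has mean at most $1$. By Markov's inequality, on a subevent of $\mathcal A$ with at least half its probability, $Z\le C\delta_0$ and this number is at most $C$.

On that subevent, it remains to treat $\delta'<M$ and $\rho>c_2\delta'^2/M$. By (2.2) and (2.3), for $0<\ell\le1$,
$$\langle\epsilon-\zeta,g_u\rangle_w\le C\|a\|_r\|g_u\|_{L_\infty(\Omega)}\le C\|a\|_r\big(\ell^{-d/2}\|g_u\|+\ell^{k-d}J(u)\big).$$
Write $\delta'=Mt_1^{k-d/2}$, so that $\|a\|_r\le Mt_1^k$, and take $\ell$ to be a small fixed multiple of $t_1$. Since $k>d$, the right side is at most $C\delta'\|g_u\|+\frac\rho8J(u)$.

Thus (3.6) holds with $\delta''=\delta'$ and with $C_3$ independent of $\theta$. Steps 3 and 4 now cover every $\rho>0$. ∎

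### 3.3. Rates under moment conditions

For $p>1$, let $\mathcal N_p(\sigma)$ be the class of noises that, given $\Xi$, are independent and centered with $\mathcal E|\epsilon_i|^p\le\sigma^p$. Put
$$\sigma_q=\sigma\mu^{1/q}n^{1/q-1},\qquad\delta_p=Mh_n^{k-d/2}+\Lambda\big(\sigma_{\min\{p,2\}},\ \sigma_{\min\{p,r\}}\big).$$

**Corollary 3.3.** *Let $k>d/2$ and $p>1$.*

(i) *There are an admissible $h$ and $\rho>0$ such that, for every $f$ with $|f|_k\le M$ and every noise in $\mathcal N_p(\sigma)$, we have $\|f_n^*-f\|\le C\delta_p$ with probability at least $1-3/\mu-1/n$.*

(ii) *For every admissible $h$ and every $\rho>0$, there are such an $f$ and an i.i.d. noise in $\mathcal N_p(\sigma)$ for which $\|f_n^*-f\|\ge c\delta_p$ with probability at least $c/\mu$.*

*The constants may depend on $\mu$, but they do not if $p\le2$ and $k\ge d$.*

*Proof.* Take $T=\sigma(n\mu)^{1/p}$. Then $|\mathcal E\zeta_i|\le\sigma^pT^{1-p}\le\sigma_p$, and $\mathcal E|\zeta_i|^q\le\sigma^pT^{q-p}$ for finite $q\ge p$. So (3.1) holds with $\beta=\sigma_p$ and $A_q=\sigma_{\min\{p,q\}}$. Theorem 3.1(ii) gives (i).

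For (ii), consider two symmetric laws in $\mathcal N_p(\sigma)$. The first takes the values $\pm T$ with total probability $1/(n\mu)$ and is zero otherwise. It has $\underline A_q\ge\sigma_p$, and it alone suffices when $p\le2$. The second takes the values $\pm\sigma$ and has $\underline A_q\ge\mu^{-1/q}\sigma_q$. Apply Theorem 3.2(i) to the law that realizes the largest term of $\Lambda$. ∎

For $p=2$ this is (1.3). For fixed $\sigma,M,\mu$, it gives the rate (1.4) whenever $k/d>(1+\sqrt5)/4$, and in particular for all $k\ge d$. Indeed, that condition is equivalent to $k/d-1/2>k/(2k+d)$. Moreover $2<p^*<r$ in this range.

**Corollary 3.4.** *Let $k>d$, fix $M$, and let the noise be i.i.d., symmetric and independent of $\Xi$, with a fixed law. The following are equivalent.*

(a) *For some deterministic admissible $h(n)$ and some $\rho(n)$, possibly depending on the data, $\|f_n^*-f\|=O_{\mathcal P}(n^{-k/(2k+d)})$ uniformly over $|f|_k\le M$.*

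(b) $\ \sup_{x>0}x^{p^*}\mathcal P(|\epsilon_1|>x)<\infty$.

*When (b) holds, one may take $h=h_n$ and $\rho=n^{-2k/(2k+d)}$.*

*Proof.* Assume (b) and fix $\mu$. Since $2<p^*<r$, condition (3.1) holds with $\beta=0$ and with constant multiples of $n^{1/p^*}$, $n^{-1/2}$ and $n^{1/p^*-1}$ as $T$, $A_2$ and $A_r$. For the stated parameters, $D\le C_\mu n^{-k/(2k+d)}$ and $\eta=o(n^{-k/(2k+d)})$. Theorem 3.1(i) applies for large $n$ and gives (a).

Assume (a), and let $T_n$ be an upper $1/n$-quantile of $|\epsilon_1|$. Theorem 3.2(ii) with $\mu=1$ gives $(T_n/n)^{1-d/(2k)}\le Cn^{-k/(2k+d)}$ for large $n$. This means $T_n\le Cn^{1/p^*}$. Thus $\mathcal P(|\epsilon_1|>Cn^{1/p^*})\le1/n$ for large $n$, which is (b). ∎

## 4. Reducing the Effect of Large Errors

The loss in (1.3) comes from a few large errors. We remove them by clipping around a local pilot fit, in place of the averaging used in [7, section 3.3].

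Let $k\ge d$, $1<p\le2$, $\sigma>0$ and $h=h_n$. Take two independent samples of size $n$, each with noise in $\mathcal N_p(\sigma)$. Put $\gamma=1-1/p$, and define
$$\ell_0=\big(\sigma n^{-\gamma}/M\big)^{\frac1{k+\gamma d}},\qquad\delta_*=Mh_n^{k-d/2}+M\ell_0^k+\sigma n^{-\gamma}.$$
Let $\ell$ be the point of $[h_n,1]$ nearest to $\ell_0$. Put $N=n\ell^d\ge1$ and $\tau=2C_4\sigma N^{1/p}$, where $C_4$ is the constant in (4.1) below. The scheme has three steps.

1. On each $V\in\mathcal Q_h$, use the first sample to find $L_V\in\Pi$ minimizing $\sum_{x_i\in V}|y_i-L_V(x_i)|$.
2. For $x_i\in V$ in the second sample, let $\tilde y_i$ be the point of $[L_V(x_i)-\tau,\,L_V(x_i)+\tau]$ nearest to $y_i$.
3. Solve (2.1) with the data $(x_i,\tilde y_i)$.

**Theorem 4.1.** *Under these assumptions, let $|f|_k\le M$ and $\rho=K'\mu\delta_*^2/M$, with $K'$ a suitable constant. Then, with probability at least $1-3/\mu-2/n$,*
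$$\|f_n^*-f\|\le C\sqrt\mu\,\delta_* .$$
*For $p=2$ and fixed $\sigma,M,\mu$, this is the rate $n^{-k/(2k+d)}$.*

*Proof.* We first estimate the pilot. If the first sample is balanced, then for some constant $c_0>0$ and every $\pi\in\Pi$, the average of $|\pi(x_i)|$ over $V$ is at least $c_0\|\pi\|_{L_\infty(V)}$.

Call an observation bad if $|\epsilon_i|>8\sigma/c_0$. This has probability at most $c_0/8$. By Lemma 2.1 and Hoeffding's inequality, with probability at least $1-1/n$ the sample is balanced and the fraction of bad observations is at most $c_0/4$ in every cell.

Put $e_V=\|f-P_Vf\|_{L_\infty(V)}$, $\Delta=L_V-P_Vf$ and $z_i=y_i-P_Vf(x_i)$. Minimality of $L_V$ gives, with sums over $x_i\in V$,
$$0\ge\sum\big(|z_i-\Delta(x_i)|-|z_i|\big)\ge\sum|\Delta(x_i)|-2\sum_{\text{bad}}|\Delta(x_i)|-2\sum_{\text{not bad}}|z_i| .$$
Hence $\frac{c_0}2\|\Delta\|_{L_\infty(V)}\le2(8\sigma/c_0+e_V)$, and so
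$$\|L_V-f\|_{L_\infty(V)}\le C_4(\sigma+e_V).\tag{4.1}$$

Condition on such a first sample. For a point $x_i\in V$ of the second sample, let $b_i$ be $L_V(x_i)-f(x_i)$ clipped to $[-\tau/2,\tau/2]$. Let $\zeta_i$ be $\epsilon_i$ clipped to $[b_i-\tau,b_i+\tau]$, and set $\zeta_i=0$ at points of zero weight. By (4.1),
$$|\tilde y_i-f(x_i)-\zeta_i|\le C_4e_V .$$
By (2.2), this discrepancy has $\|\cdot\|_w$-norm at most $C\eta M$.

The $\zeta_i$ are conditionally independent and satisfy $|\zeta_i|\le\min\{|\epsilon_i|,3\tau/2\}$. They agree with $\epsilon_i$ when $|\epsilon_i|\le\tau/2$ and $w_i>0$. Therefore
$$|\mathcal E\zeta_i|\le C\sigma N^{-\gamma},\qquad\|\zeta_i\|_{L_q}\le C\sigma N^{1/p-1/q}\quad(2\le q\le\infty).$$
The choice of $\ell$ gives $M\ell^k\le\delta_*$ and $\sigma N^{-\gamma}\le\delta_*$. So the noise $\zeta$ satisfies (3.1) with
$$T=3\tau/2,\qquad\beta=C\delta_*,\qquad A_q=C\sqrt\mu\,\delta_*\ell^{d(1-1/q)} .$$
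Since $1-1/r=k/(2k-d)$ and $M^d\ell^{dk}\le\delta_*^d$, we obtain $\Lambda(A_2,A_r)\le C\sqrt\mu\,\delta_*$. Apply Theorem 3.1(ii), treating the discrepancy as the added vector. ∎

**Remark 4.2.** The lower bounds concern model (2.1) with a deterministic admissible mesh size. The logarithm in (1.2) comes from the restriction $h\ge h_n$, and we do not claim that other methods must incur it. The parameters in Theorems 3.1(ii) and 4.1 use bounds on $|f|_k$ and on the noise. For $d/2<k\le d$, we have not shown that the alternative of zero noise can be removed from Theorem 3.2(i).
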